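# THE OPTIMAL CONVERGENCE RATE OF BLACK-BOX SMOOTHING FOR LASSO-TYPE OBJECTIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Smoothing allows an accelerated gradient method to minimize LASSO-type objectives at the rate $\mathcal O(1/K)$ in $K$ iterations, whereas subgradient descent guarantees only $\mathcal O(1/\sqrt K)$. The improvement is usually attributed to explicit knowledge of the non-smooth term. We show that this knowledge is not needed. Let the objective be a smooth convex function plus a Lipschitz sum of convex functions of linear forms, and suppose that only subgradients of the whole sum can be observed. For every $\delta>0$, we give a randomized algorithm whose expected error after $K$ oracle calls is $\mathcal O(K^{-1+\delta})$. The bound depends neither on the dimension nor on the number of summands, and the exponent $1$ cannot be improved. The algorithm uses no thresholding and no function values, and it stores a bounded number of vectors. The class includes the generalized LASSO, total-variation regularization, least absolute deviations and hinge-loss classification.

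***Index Terms*—** LASSO regression, Smoothing, Subgradient methods, Oracle complexity, Accelerated gradient descent.

## 1. INTRODUCTION

A standard way of estimating a sparse signal from noisy linear measurements is the LASSO [1],

$$\min_{x\in\mathbb R^n}\ \tfrac12\|y-\Phi x\|_2^2+\lambda\|x\|_1. \tag{1}$$

Mukherjee and Seelamantula [2] replace each $|x_i|$ by the sigmoid-based approximation of [3] and apply accelerated gradient descent [4]. They obtain the rate $\mathcal O(1/K)$ without any thresholding. Their method is an instance of Nesterov's smoothing technique [5], which applies more generally to

$$f(x)=q(x)+h(x),\qquad h(x)=\sum_{i=1}^N \ell_i(a_i^Tx). \tag{2}$$

Here $q$ is convex with an $L$-Lipschitz gradient, each $\ell_i:\mathbb R\to\mathbb R$ is convex, and $h$ is $G$-Lipschitz on $\mathbb R^n$ in the Euclidean norm. We call such an $h$ a *ridge sum*. We assume that $f$ has a minimizer $x^*$ with $\|x^*\|\le R$.

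Smoothing modifies every $\ell_i$ separately, so it needs access to the summands. When only subgradients of $h$ are available, the classical guarantee is $\mathcal O(LR^2/K^2+GR/\sqrt K)$ [6], which is optimal for general convex $h$ in high dimension [7]. The gap between $1/K$ and $1/\sqrt K$ is the standard illustration of what is gained by looking inside the black box [5, 8]. However, the lower bound is proved with a maximum of affine functions, which is not a ridge sum. It leaves open whether the algorithm must *know* the structure (2), or whether it is enough that the objective *has* it.

The black-box results known to us do not settle this question. Randomized smoothing [9] retains a sampling error of order $1/\sqrt K$ when all subgradient evaluations are counted. Cutting-plane methods [7] improve on that rate only when $K$ exceeds the dimension. Particular bundle methods are no faster on support vector machines than their generic bounds predict [10]. The guarantees for unknown piecewise-smooth functions [11] depend on the number of pieces, which is already $2^n$ in (1).

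### 1.1. Our contribution

We prove that the structure need not be known. For every $\delta>0$, there is a randomized algorithm that is given only $L$, $G$, $R$ and $K$, evaluates at most $K$ gradients of $q$ and subgradients of $h$, and returns $\hat x$ with

$$\mathbb E f(\hat x)-f(x^*)\le C_\delta K^{\delta}\left(\frac{LR^2}{K^2}+\frac{GR}{K}\right). \tag{3}$$

The constant depends on $\delta$ alone. Up to the factor $C_\delta K^\delta$, this is the smoothing bound, and it is optimal (Section 3).

The starting point is that averaging $h$ along a single line smooths all its summands at once. Acceleration accumulates gradient errors [12], so evaluating this average by quadrature at every step would be too expensive. We use three devices to avoid that cost.

1. Near the current point, we replace the average by a surrogate whose gradient is needed only to modest *relative* accuracy. The surrogate again consists of line averages, so the construction can be nested.
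2. The surrogate is badly conditioned where a kink of $h$ lies near a quadrature node. We therefore descend on twice the average minus its quadrature. This function has concave kinks at the nodes, and a random change of the line gains what the bad conditioning loses.
3. Every loop stops at a geometric time. The points at which surrogates are built are then typical iterates, and the errors made there are paid for by convexity.

Several ingredients have precedents. The surrogate is a clipped version of the reweighted least squares majorizer [13]. Its nested use resembles iterative refinement for $\ell_p$ regression [14]. Moving away from hyperplanes by a choice of signs recalls Bang's lemma [15], and geometric stopping is taken from [16].

## 2. BLACK-BOX SMOOTHING AND ITS CONVERGENCE ANALYSIS

We first prove two propositions about functions of one variable, and then build the algorithm from them.

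Fix an integer $J\ge1$, the nesting depth, and set

$$p=4J+5,\qquad \sigma_j=\tfrac12\,16^{\,j-J}\quad(0\le j\le J),\qquad \kappa=\sigma_0/8.$$

The letter $C$ and the symbols $\lesssim$, $\gtrsim$, $\asymp$ involve constants that depend only on $J$. We choose $\theta,\gamma>0$ sufficiently small in terms of these constants. Finally, $m$ is a sufficiently large integer, and

$$r=\gamma m^{-1/2},\qquad \iota=m^{-2J-2}.$$

Constants in $\mathcal O(\cdot)$ may depend on $J$, $\theta$ and $\gamma$.

### 2.1. Smooth approximation function and its properties

Let $s$ be the symmetric random variable on $(-1,1)$ with

$$\Pr(s>1-t)=T(t):=\tfrac t2\min\{1,t/r\}^{p-1},\qquad 0\le t\le1 .$$

Its density is $1/2$ except near the endpoints, where it decays rapidly. Define

$$\phi(u,Z)=\mathbb E|u+sZ|,\qquad E(u,Z)=\phi(u,Z)-|u|,\qquad H(d,Z)=\frac{d^2}{|d|+|Z|},$$

with $H(0,0)=0$. Thus $\phi$ is an upper approximation of $|u|$ of width $|Z|$, and $E\ge 0$ is its excess. The function $H$ is $1$-Lipschitz in each argument, and $kH(d,Z)\le H(kd,Z)\le k^2H(d,Z)$ for $k\ge1$. We also record that

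$$\tfrac12\big(|P+d|+|P-d|\big)-|P|=(|d|-|P|)_+ . \tag{4}$$

When $Z\ne0$ is fixed, we omit it and write

$$t(u)=(1-|u|/|Z|)_+,\qquad \tau(u)=T(t(u)),\qquad D(u',u)=\phi(u')-\phi(u)-\phi'(u)(u'-u).$$

The *quadrature rule of mesh* $\vartheta$ has the nodes $\pm(1-(1-\vartheta)^k)$, $k\ge1$. Its weights are obtained by splitting the mass of $s$ between each pair of adjacent nodes so as to preserve its mean. We denote the coarse rule ($\vartheta=\theta$) by $(s_l,\pi_l)$ and put $\hat\phi(u)=\sum_l\pi_l|u+s_lZ|$. Note that $|s_l|\ge\theta$. The fine rule ($\vartheta=r$) defines $\tilde\phi$ in the same way.

**Proposition 1** *Let $Z\neq0$ and $u,d\in\mathbb R$, and write $D=D(u+d,u)$. Then:*

1. *$\tau(u)|d|\lesssim D+\sqrt{D\,E(u)}\lesssim D+E(u)$, and $E(u+d)\lesssim D+E(u)$.*
2. *$D\lesssim H(d,Z)$, and $\frac12[\phi(u,Z+d)+\phi(u,Z-d)]-\phi(u,Z)\lesssim H(d,Z)$.*
3. *$0\le\hat\phi(u)-\phi(u)\lesssim\theta^2E(u)$, and every subgradient of $\hat\phi$ at $u$ is within $C\theta\tau(u)$ of $\phi'(u)$. The same holds for $\tilde\phi$, with $r$ in place of $\theta$.*

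**Proof:** By symmetry and homogeneity, take $Z=1$. With $t=t(u)$ and $\tau=\tau(u)$, we have $\phi'(u)=\operatorname{sgn}(u)(1-2\tau)$, $\phi''(u)=2T'(t)$ and $E(u)=2\int_0^tT$. Since $T\le tT'\le pT$, it follows for $t>0$ that

$$E(u)\asymp t\tau,\qquad E(u)\ge\tfrac12(t^2-r^2),\qquad \phi''\asymp\tau/t\ \text{ on }[u-t/2,\,u+t/2]. \tag{5}$$

Integrating twice gives

$$D\gtrsim\tau\min\{d^2/t,\ |d|\}. \tag{6}$$

(i) The first claim follows from (5) and (6), and is trivial when $t=0$. The second follows from the first, because $E(u+d)\le E(u)+2\tau|d|+D$.

(ii) The density of $s$ is at most $p/2$. Hence $\phi''\le p$, and together with $|\phi'|\le1$ this bounds $D$. By (4), the second expression equals $\mathbb E(|sd|-|u+s|)_+$, which is at most $\min\{|d|,pd^2/2\}$.

(iii) On $(-1,1)$, the function $\hat\phi$ is the piecewise-linear interpolant of $\phi$ at the nodes. Elsewhere it equals $\phi$. Any cell containing $u$ has length at most $3\theta t$, so the claims follow from (5). ∎

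### 2.2. Recentering the smooth approximation

Fix $Z\ne0$, an anchor $u_0$, and subgradients $\hat g\in\partial\hat\phi(u_0)$ and $\tilde g\in\partial\tilde\phi(u_0)$. Put $P_l=u_0+s_lZ$. The function on which we descend, and its surrogate, are

$$\chi=2\phi-\hat\phi,\qquad \psi(u,\zeta)=\big(2\tilde g-(2+\kappa)\hat g\big)u+(1+\kappa)\sum_l\pi_l\,\phi(u+s_lZ,\ P_l+\zeta). \tag{7}$$

In $\psi$, each kink of $\hat\phi$ is smoothed over its distance from the anchor, and $\zeta$ perturbs these widths. For given $u$ and $\zeta$, let $d=u-u_0$ and

$$\hat D=\hat\phi(u)-\hat\phi(u_0)-\hat gd,\qquad E^+=\sum_l\pi_lE(P_l+d,P_l+\zeta),\qquad H^+=\sum_l\pi_lH(\zeta,P_l).$$

These three quantities are non-negative. We denote their sum by $S$.

To measure progress towards a point $u^*$, put $Y=u^*-u$ and define, for a convex function $\varphi$,

$$V_{\sigma,\epsilon}\varphi=\sigma\varphi'(u;Y)+(1-\sigma)\frac{\varphi(u+\epsilon Y)-\varphi(u)}{\epsilon},$$

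where $\varphi'(u;Y)$ is the directional derivative. With $B(u)=D(u+\epsilon(u^*-u),u)/\epsilon\ge0$, we have $V_{\sigma,\epsilon}\phi=\phi'(u)Y+(1-\sigma)B(u)$.

**Proposition 2** *For all $u,u^*,\zeta\in\mathbb R$, all $0<\epsilon\le1$, and $\sigma=\sigma_j$ with $j<J$:*

1. $\chi(u)-\chi(u_0)\le\psi(u,\zeta)-\psi(u_0,0)-E^+-\frac\kappa2S+H^++Cr^2E(u_0)$.
2. $V_{16\sigma,\epsilon/m}\,\psi(\cdot,\zeta)\le V_{\sigma,\epsilon}\phi-\sigma B(u)+\frac\sigma2B(u_0)+\frac C\epsilon\big(mS+E(u_0)+E(u)\big)+\mathcal O(\iota)|Y|$.

**Proof:** Take $Z=1$. Say that node $l$ is *ahead* if $P_ld<0$. For such a node,

$$H(d,P_l)\lesssim(|d|-|P_l|)_++E(P_l+d,P_l+\zeta)+H(\zeta,P_l)+r^2|P_l|. \tag{8}$$

Indeed, the first term suffices if $|d|\ge\frac32|P_l|$, and the third suffices if $|\zeta|\ge|d|/6$. In the remaining case,

$$|P_l+d|\le|P_l|-|d|/3,\qquad |P_l|-|d|/6\le|P_l+\zeta|\le\tfrac54|P_l|.$$

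By (5), the second term is then at least $d^2/(90|P_l|)-r^2|P_l|$. This proves (8). The first three terms on its right side, weighted by $\pi_l$ and summed over the nodes ahead, total at most $S$.

We next show that $D=D(u,u_0)$ satisfies

$$D\le\hat D+\tfrac\kappa8\big(S+r^2E(u_0)\big). \tag{9}$$

Write $t=t(u_0)$ and $\tau=\tau(u_0)$. Proposition 1(3) gives $D-\hat D\le C\theta\tau(\theta t+|d|)$, which settles the case $t=0$. If $|d|\ge\sqrt\theta\,t>0$, then (6) turns this bound into $D-\hat D\le C\sqrt\theta D$, and (9) follows.

If $0<|d|<\sqrt\theta\,t$, then $D\lesssim\tau d^2/t$. Consider the nodes ahead with $\sqrt\theta\,t\le|P_l|\le t/2$. In this range the cells have length at most $5\theta t$, and the density of $s$ is of order $\tau/t$. Summing over dyadic ranges of $|P_l|$, we obtain

$$\sum\frac{\pi_l}{|P_l|}\gtrsim\frac\tau t\log\frac1\theta,\qquad \sum\pi_l|P_l|\lesssim t\tau\lesssim E(u_0).$$

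These nodes have $H(d,P_l)\ge d^2/(2|P_l|)$. Hence (8) yields $D\log(1/\theta)\lesssim S+r^2E(u_0)$, which gives (9) for small $\theta$.

(i) Since $\phi(P_l,P_l)=|P_l|$, we have

$$\psi(u,\zeta)-\psi(u_0,0)=(2\tilde g-\hat g)d+(1+\kappa)(\hat D+E^+),$$

$$\chi(u)-\chi(u_0)=(2\phi'(u_0)-\hat g)d+2D-\hat D .$$

The second line minus the first equals

$$2(\phi'(u_0)-\tilde g)d+2(D-\hat D)-\kappa S+\kappa H^+-E^+ .$$

By Proposition 1, the first term is at most $Cr\big(D+\sqrt{DE(u_0)}\big)\le\frac\kappa8D+Cr^2E(u_0)$. By (9), each of the first two terms is therefore at most $\frac\kappa4S+Cr^2E(u_0)$. This gives the first claim.

(ii) By symmetry, assume $Y>0$. Put $u_l=u+s_l$ and $Z_l=P_l+\zeta$. We claim that

$$V_{16\sigma,\epsilon/m}\,\phi(\cdot+s_l,Z_l)\le V_{4\sigma,\epsilon}|\cdot+s_l|+\frac{Cm}{\epsilon}E(u_l,Z_l)+\mathcal O(\iota)Y. \tag{10}$$

There are three cases.

- If $u_l\ge0$, the left side is at most $Y$, and the first term on the right equals $Y$.
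- If $-4\sigma\epsilon Y\le u_l<0$, the derivative on the left is non-positive, so the left side is at most $(1-16\sigma)Y$. The first term on the right is at least $-4\sigma Y+(1-4\sigma)(1-8\sigma)Y$, which is larger.
- If $u_l<-4\sigma\epsilon Y$, the first term on the right is at least $-Y$. The step $\epsilon Y/m$ is less than $|u_l|/(4\sigma m)$, so by convexity the left side is at most
$$-Y+\frac m\epsilon\big[E(u_l+\epsilon Y/m,Z_l)-E(u_l,Z_l)\big].$$
The bracket vanishes if $Z_l=0$. Otherwise, let $t_0\le t_1$ be the values of $t(\cdot)$, for the width $Z_l$, at the two ends of the step. If $t_1\le1/(\sigma m)$, the slope of $E$ along the step is at most $2T(1/(\sigma m))=\mathcal O(\iota)$. If $t_1>1/(\sigma m)$, then $|Z_l|\ge|u_l|/2$, so $t_1-t_0\le t_1/2$. By (5), the bracket is then at most $CE(u_l,Z_l)$.

Summing (10) gives

$$V_{16\sigma,\epsilon/m}\psi\le\big(2\tilde g-(2+\kappa)\hat g\big)Y+(1+\kappa)V_{4\sigma,\epsilon}\hat\phi+\frac{Cm}\epsilon S+\mathcal O(\iota)Y.$$

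Now replace $\hat g$ and $\tilde g$ by $\phi'(u_0)$, and $\hat\phi$ by $\phi$. By Proposition 1(3), this costs at most $C\theta\Omega$, where

$$\Omega=\big(\tau(u_0)+\tau(u)\big)Y+\frac{E(u+\epsilon Y)}\epsilon\ \lesssim\ B(u_0)+B(u)+\frac{S+E(u_0)+E(u)}{\epsilon}.$$

The last inequality uses Proposition 1(1), the bound $Y\le|u^*-u_0|+|d|$, and (9). After the replacement, the first two terms become

$$\phi'(u)Y+(1+\kappa)(1-4\sigma)B(u)+\kappa\Gamma,\qquad \Gamma=\big(\phi'(u)-\phi'(u_0)\big)Y .$$

It remains to bound $\Gamma$. If $d\le0$, then $\Gamma\le0$. If $0<d\le\epsilon(Y+d)/2$, then monotonicity of $\phi'$ gives $\Gamma\le2B(u_0)$. Otherwise $Y\le2d/\epsilon$, and Proposition 1(3) gives

$$\Gamma\le C\theta\Omega+\frac{4d}{\epsilon}\sum_{l:\,-d<P_l<0}\pi_l\le C\theta\Omega+\frac{CS}\epsilon .$$

Here we used (8), noting that these nodes have $H(d,P_l)\ge d/2$ and $r^2|P_l|\le r^2d$. Since $\kappa\le\sigma/8$ and $\theta$ is small, the total coefficient of $B(u)$ is at most $1-2\sigma$, and that of $B(u_0)$ is at most $\sigma/2$. ∎

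### 2.3. Proposed algorithm

Rescale $x$ and $f$ so that $G=1$ and $R=m^J$. We work in homogeneous coordinates. A point $x$ becomes $\bar x=(x,1)$, and a direction $\zeta\in\mathbb R^n$ is identified with $(\zeta,0)$. For $P=(v,t)$ with $t>0$, put $\bar h(P)=t\,h(v/t)$, and let $g(P)$ be the subgradient of $h$ returned by the oracle at $v/t$.

A *model* is a function

$$F(x,\zeta)=q(x)+\langle\beta,x\rangle+\sum_\alpha c_\alpha\,\mathbb E\,\bar h\big(\bar x+Q_\alpha+s(Z_\alpha+\zeta)\big), \tag{11}$$

specified by $\beta\in\mathbb R^n$, weights $c_\alpha>0$, and a bounded countable family $Q_\alpha,Z_\alpha\in\mathbb R^{n+1}$. Let $\hat F$ be (11) with the expectation replaced by the coarse rule, and let

$$\hat{\mathbf g}(x,\zeta)=\sum_{\alpha,l}c_\alpha\pi_l\,g\big(\bar x+Q_\alpha+s_l(Z_\alpha+\zeta)\big).$$

The fine rule defines $\tilde{\mathbf g}$ in the same way.

The *root* model has one term, with $c=1$ and with $\beta$, $Q$ and $Z$ equal to zero. It averages $h$ along the direction $\zeta$. The *child* $F^+$ of $F$ at $(x,\zeta)$ is given by

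$$\begin{aligned}
Q_{\alpha l}&=Q_\alpha+s_l(Z_\alpha+\zeta), & Z_{\alpha l}&=\bar x+Q_{\alpha l},\\
c_{\alpha l}&=(1+\kappa)c_\alpha\pi_l, & \beta^+&=\beta+2\tilde{\mathbf g}(x,\zeta)-(2+\kappa)\hat{\mathbf g}(x,\zeta).
\end{aligned} \tag{12}$$

Up to depth $J$, the total weight is at most $(1+\kappa)^J\le2$. The last coordinate of every argument of $\bar h$ is a product of factors $1+s$, and is therefore positive.

In computations we omit the nodes within $\iota$ of $\pm1$, at every depth. This changes $\beta$, $\hat{\mathbf g}$ and $\tilde{\mathbf g}$ by $\mathcal O(\iota)$, and each sum then needs $\mathcal O(\sqrt m\log^{J+1}m)$ subgradients. The analysis refers to the untruncated models. Truncation affects it only through an $\mathcal O(\iota)$ error in the vector $\mathbf g$ of Step 2 below.

Let $\omega$ be the minimum of $1/\iota$ and a random variable whose tail probability is $t^{-2}$ for $t\ge1$. Direct integration gives

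$$\mathbb E\,\omega^2=1+2\log(1/\iota),\qquad \mathbb E(\omega|d|-|P|)_+\ge H(d,P)-\iota|d| . \tag{13}$$

Put $\rho=(\log m)^{-J-1}$, $\Lambda_J=\log m$ and $\lambda_0=1$. For $j<J$, define

$$\xi_j=\pm\frac{3\Lambda_{j+1}}{\rho\theta}\,\omega,\qquad \Lambda_j=\mathbb E\xi_j^2\cdot\log m,\qquad \lambda_{j+1}=\lambda_j\,\mathbb E\xi_j^2 .$$

All $\Lambda_j$ and $\lambda_j$ lie between $1$ and a fixed power of $\log m$. The step-size is $\eta=\rho^2R^2/(2\lambda_J+L)$. Throughout, $\pm$ is a fair random sign, $U$ is uniform in the unit ball of $\mathbb R^n$, and all random draws are independent. We write $\Pi$ for the projection onto the ball of radius $R$.

---

**Algorithm 1** $\mathrm{RUN}(j,F,x,z,W)$: returns a point, an auxiliary point, a direction, and a weight in $[0,W]$.

**1. Initialization:** Set $\zeta=\iota U$ and $w=0$.

**2. If $j=J$, take one randomized accelerated step.** With $W'=(1-\rho)W$, compute

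$$y=\frac{x+W'z}{1+W'},\qquad \mathbf g=\nabla q(y)+\beta+\tilde{\mathbf g}(y,\zeta),\qquad z_+=\Pi\Big(z-\frac{\eta W'}{\rho}\mathbf g\Big),\qquad v=\frac{W'}{\rho}(z_+-z).$$

With probability $1-\rho$, return $(y,z,\zeta,W)$. Otherwise, return $(y+v,\,z_+,\,\zeta\pm v,\,0)$.

**3. If $j<J$, draw a geometric variable $M\ge1$ of mean $m$ and repeat the following $M$ times:**

- Form the child $F^+$ at $(x,\zeta)$ and compute
$$(x',z',\zeta',w')=\mathrm{RUN}\big(j+1,F^+,x,z,\min\{W/m,\ 2w+\iota\}\big).$$
- With probability $1-\rho$, *accept*: set $(x,z,w)\leftarrow(x',z',w')$.
- Otherwise, *reject*: keep $x$ and $z$, and set $w\leftarrow0$ and $\zeta\leftarrow\zeta+\xi_j\zeta'+\iota U$.

**4. Output:** $(x,z,\zeta,mw)$.

---

**Algorithm 2** Black-box smoothing with budget $K$.

**1. Initialization:** Set $m=\lfloor K^{1/(J+1)}\rfloor$ and $x=0$.

**2. Perform $\lceil\log^2m\rceil$ stages.** In each stage, call $\mathrm{RUN}(0,\text{root},x,0,\gamma)$ until it returns the weight $\gamma$, and then replace $x$ by the returned point.

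**3. Output:** $\hat x=x$. If the budget of $K$ oracle calls runs out earlier, output $\hat x=0$.

---

The query points can be generated one at a time from the vectors $x$ and $\zeta$ of the active calls. Thus the method stores $\mathcal O(J)$ vectors and does $\mathcal O(Jn)$ arithmetic per query.

The iterates always satisfy $\|z\|\le R$ and $\|x\|\le5R/\rho$. Indeed, Step 2 preserves the latter bound, because $W'\le1$ and

$$\|y\|+\|v\|\le\frac{\|x\|+W'R}{1+W'}+\frac{2W'R}{\rho}.$$

We call a quantity *negligible* if it is at most $\iota R$ times a fixed power of $\log m$. A bounded number of negligible quantities total less than $m^{-J}$.

### 2.4. Convergence rate of the black-box smoothing algorithm

The ridge structure enters only in the analysis. Every $\ell_i$ with $a_i\ne0$ is Lipschitz, since otherwise $h$ would grow superlinearly. Its second derivative is therefore a finite measure. Hence there are a vector $a_0$ and a finite measure $\mu$ on pairs $(a,b)$ with $a\neq0$, called *rows*, such that

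$$h(x)=h(0)+a_0^Tx+\int\big(|a^Tx-b|-|b|\big)\,d\mu,\qquad \int|a^Tv|\,d\mu\le\|v\|. \tag{14}$$

The inequality holds because its left side is $\lim_{t\to\infty}[h(tv)+h(-tv)]/(2t)$. For $P=(v,t)$, write $[P]=a^Tv-bt$. Every oracle answer has the form

$$g(P)=a_0+\int\operatorname{sgn}[P]\,a\,d\mu,$$

where the sign takes some value in $[-1,1]$ on the rows with $[P]=0$.

For a model at depth $j$, we *aggregate* a scalar quantity as follows. We evaluate it at

$$u=[\bar x+Q_\alpha],\qquad u^*=[\bar x^*+Q_\alpha],\qquad Z=[Z_\alpha+\zeta],\qquad \epsilon=m^{-j},$$

and apply $\sum_\alpha c_\alpha\int d\mu$. Calligraphic letters denote aggregates, as in $\mathcal E(x,\zeta)$, $\mathcal B(x,\zeta)$ and $\mathcal D$. We also put

$$\mathcal V=\langle\nabla_xF,\,x^*-x\rangle+(1-\sigma_j)\mathcal B,\qquad \mathcal H_\zeta(v)=\sum_\alpha c_\alpha\int H\big([v],[Z_\alpha+\zeta]\big)\,d\mu,\qquad \Psi(z)=\frac{\|z-x^*\|^2}{2\eta}.$$

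The perturbations $\iota U$ ensure that, almost surely, $Z\ne0$ for every term and almost every row. The only possible exception is the weight-zero output of Step 2, where we read $w\mathcal V$ as $0$.

Increments of $F$ and $\hat F$ are the aggregated increments of $\phi$ and $\hat\phi$, plus those of $q(x)+\langle\beta+a_0\sum_\alpha c_\alpha,x\rangle$. By (12), increments of $F^+$ are the aggregated increments of $\psi$ plus those of the *same* function, since $2-(2+\kappa)+(1+\kappa)=1$. Proposition 2 can therefore be aggregated. In doing so, note that the child's own $\mathcal E$ and $\mathcal H_0$ are $(1+\kappa)\mathcal E^+$ and $(1+\kappa)\mathcal H^+$. Note also that every call starts at a point where $\mathcal E(x,0)=0$.

**Proposition 3** *Every call $\mathrm{RUN}(j,F,x,z,W)$ made by Algorithm 2 has $W\le\gamma m^{-j}$. Given the input, its output $(x',z',\zeta',w')$ satisfies*

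$$\begin{aligned}
\mathbb E\big[F(x',\zeta')+\Psi(z')+\lambda_j\|\zeta'\|^2\big]\le{}&F(x,0)+\Psi(z)+e_j\\
&+\mathbb E\big[w'\mathcal V(x',\zeta')+\tfrac12\mathcal E(x',\zeta')+\Lambda_j\mathcal H_0(\zeta')\big],
\end{aligned} \tag{15}$$

*where $e_j=3^{J-j}m^{-j}$. Moreover, $w'=W$ with probability $1-\mathcal O(1/\log m)$.*

**Proof:** The bound on $W$ is immediate. We prove (15) by downward induction on $j$.

(i) *The case $j=J$.* Condition on the initial $\zeta$, and put $\nabla=\nabla_xF(y,\zeta)$. Since $y-x=W'(z-y)$, convexity of $q$ gives

$$F(y,\zeta)\le F(x,\zeta)+W'\langle\nabla,z-y\rangle-\mathcal D(x,y).$$

Smoothness of $q$ and Proposition 1(2) give

$$\mathbb E_\pm F(y+v,\zeta\pm v)\le F(y,\zeta)+\langle\nabla,v\rangle+\tfrac L2\|v\|^2+C\mathcal H_\zeta(v).$$

The projection inequality, together with $\|z_+-z\|\ge\rho R\|v\|$ and the choice of $\eta$, gives

$$W'\langle\mathbf g,z_+-x^*\rangle\le\rho\big[\Psi(z)-\Psi(z_+)-(\lambda_J+\tfrac L2)\|v\|^2\big].$$

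Up to negligible terms, the left side of (15) is therefore at most

$$F(x,0)+\Psi(z)+W'\langle\nabla,x^*-y\rangle+W'\langle\nabla-\mathbf g,z_+-x^*\rangle-\mathcal D(x,y)+C\rho\,\mathcal H_\zeta(v).$$

By Proposition 1, every vector $d$ satisfies

$$|\langle\nabla-\mathbf g,d\rangle|\le Cr\big(\mathcal D(y+d,y)+\mathcal E(y,\zeta)\big)+\mathcal O(\iota)\|d\|.$$

Write $W'(z_+-x^*)=\rho v-(x-y)-W'(x^*-y)$, and apply this bound to $v$, $x-y$ and $m^{-J}(x^*-y)$. Up to negligible terms, the gradient error contributes at most

$$Cr\big(\rho\mathcal H_\zeta(v)+\mathcal D(x,y)+W'\mathcal B(y,\zeta)+\mathcal E(y,\zeta)\big).$$

The output is $(y,z,\zeta,W)$ with probability $1-\rho$, so the expectation of $w'\mathcal V$ is $W'\mathcal V(y,\zeta)$. Also, $\mathcal H_\zeta(v)$ and $\mathcal H_0(\zeta\pm v)$ differ negligibly. As $r$ is small and $\sigma_J=\frac12$, (15) follows.

(ii) *One iteration at depth $j<J$.* For the state $(x,z,\zeta,w)$ of the loop, define the potential

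$$\mathcal P=(2F-\hat F)(x,\zeta)+\Psi(z)+\sigma_jw\,\mathcal B(x,\zeta)+\lambda_j\|\zeta\|^2-\tfrac12\Lambda_j\,\mathcal N(\zeta),$$

where, with $\operatorname{sgn}0=0$,

$$\mathcal N(\zeta)=\sum_\alpha c_\alpha\int\Big(\big|[Z_\alpha+\zeta]\big|-\big|[Z_\alpha]\big|-[\zeta]\operatorname{sgn}[Z_\alpha]\Big)\,d\mu .$$

We have $0\le\mathcal N\le2\mathcal H_0$. In this step, primes refer to the output of the child.

*Acceptance.* Add (15) for the child, the aggregate of Proposition 2(1), and $w'$ times the aggregate of Proposition 2(2). The terms combine as follows.

- The child's excess term is at most $\mathcal E^+$, and is cancelled by $-\mathcal E^+$.
- Since $w'\le\gamma m^{-j-1}$, the coefficient of $\mathcal S$ is at most $C\gamma-\kappa/2\le0$.
- Since $w'\le2w+\iota$, the term $\frac12\sigma_jw'\mathcal B(x,\zeta)$ is covered by the old potential, up to a negligible amount.
- The term $-\sigma_jw'\mathcal B(x',\zeta)$ pays for the corresponding term of the new potential.

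Using $r^2\le\gamma/m$, the expected increase of $\mathcal P$ on acceptance is, up to negligible terms, at most

$$\mathbb E\Big[w'\mathcal V(x',\zeta)+\frac{C\gamma}m\big(\mathcal E(x,\zeta)+\mathcal E(x',\zeta)\big)+3\Lambda_{j+1}\mathcal H^+-\lambda_{j+1}\|\zeta'\|^2\Big]+e_{j+1}. \tag{16}$$

*Rejection.* The term $\sigma_jw\mathcal B$ drops to zero, and $\iota U$ has a negligible effect in expectation. Condition on $\zeta'$ and average over the symmetric step $\xi_j\zeta'$.

- By Proposition 1(2), $2F$ increases by at most $C\,\mathbb E\xi_j^2\,\mathcal H_\zeta(\zeta')$.
- By (4) and (13), $\mathcal N$ increases by at least $\mathcal H_\zeta(\zeta')-2\iota\|\zeta'\|$. By the choice of $\Lambda_j$, this offsets the preceding increase.
- The function $\hat F$ evaluates $\bar h$ exactly at the points $Z_{\alpha l}$ of (12), and these points move by $s_l\xi_j\zeta'$. By (4), (13) and $|s_l|\ge\theta$, it increases by at least $(3\Lambda_{j+1}/\rho)(\mathcal H^+-2\iota\|\zeta'\|)$.
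- The term $\lambda_j\|\zeta\|^2$ incre
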